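# How Short Can the List of Candidates for an Extreme Rank Be? Sharp Bounds under the Fay–Herriot Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint confidence or credible set for a ranking of $m$ entities is often read one rank at a time, as a list of the entities that might hold that rank. Chatterjee, Datta, Hou and Mandal found Bayesian lists to be much shorter than frequentist ones. We determine how much of this difference can be removed for extreme ranks. Call a list *honest* if it has its stated coverage for every vector of distinct means. Suppose the data follow a Fay–Herriot model with bounded regression means, model variance $A$ and common sampling variance $D$, and let $m\to\infty$. Put $B=D/(A+D)$ and $\kappa=\tanh(s)/s$, where $\cosh s=1+D/A$.

For the $r$-th largest mean, with $r=m^{\tau+o(1)}$ and $0\le\tau<1$, the hierarchical Bayes list has $m^{1-(1-B)(1-\tau)+o(1)}$ entries. We show that the optimal honest size is
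$$m^{1-(1-B)\min\{1-\tau,\ \kappa\}+o(1)},$$
by proving a lower bound and constructing a list that attains it. Honesty therefore costs a power of $m$ exactly when $\tau<1-\kappa$. For the first rank, the new list is shorter by a power of $m$ than the classical subset selection rule. We also find the optimal honest exponent for unequal sampling variances. When all regression means and all sampling variances are equal, we find the best lower confidence bound for the largest mean to second order.

*Keywords:* deconvolution; Fay–Herriot model; Hermite polynomials; hierarchical Bayes; small area estimation; subset selection

## 1 Introduction

Rankings of small areas matter most at their ends. An agency may want to know which county has the highest poverty rate, or which hospital has the worst outcomes. When the direct estimates are noisy, a defensible answer is a list of candidates, and a shorter list is more useful.

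Klein, Wright and Wieczorek (2020; KWW) and Mogstad, Romano, Shaikh and Wilhelm (2024; MRSW) gave frequentist confidence sets for the whole ranking. Chatterjee, Datta, Hou and Mandal (2024; CDHM) proposed Bayesian alternatives, based on either a flat prior or the hierarchical model of Fay and Herriot (1979). They summarize the posterior by a doubly stochastic matrix, each row of which shows the entities that can hold one rank. In their examples these rows are far more concentrated than the frequentist ones.

This comparison leaves open where the gain comes from. The frequentist methods may be wasteful, since they do not borrow strength across areas. Alternatively, the gain may rest on features of the linking model that the data cannot confirm. We show that both effects are present, and we separate them exactly on the scale of powers of $m$.

**Example 1.1** (*The area with the longest commute*). Let the mean commuting times $\theta_1,\dots,\theta_m$ be independent $N(\mu,A)$, and observe each with an independent $N(0,A)$ error. Up to factors $m^{o(1)}$, the lists of candidates for the longest commute have the following sizes:

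- $m$ for KWW;
- $m^{0.914}$ for the subset selection rule of Gupta (1965);
- $m^{1/2}$ for hierarchical Bayes.

We construct an honest list of size $m^{0.671}$ and prove that this exponent cannot be lowered. The same exponent is optimal for the $r$-th longest commute for all $r$ up to about $m^{0.342}$. Further down the ranking, the honest and hierarchical Bayes exponents agree. (Exponents are rounded.) ∎

The obstacle is a linking distribution of bounded support whose data cannot be told apart from Fay–Herriot data. In the example its support ends about 81% of the way from $\mu$ to the actual largest mean. An honest procedure must allow for this distribution, so it must keep every area that could plausibly lie at its endpoint. We show that this is the only obstacle, by giving tests that certify means up to that endpoint.

Section 2 reviews earlier work, and Section 3 describes the proposed list. Section 4 states and interprets the theorems. Section 5 concludes. All proofs are in the Supplement.

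## 2 Candidates for a rank: a review

Throughout, the variances $D_i$ are known and
$$Y_i\mid\boldsymbol\theta\ \overset{ind}{\sim}\ N(\theta_i,D_i),\qquad i=1,\dots,m. \tag{1}$$
We write $L=\log m$. The $r$-th largest mean is $\theta_{[r]}$, and its index is $I_r$. We say that entity $I_r$ holds *position* $r$; this is rank $m+1-r$ in CDHM. Results for the bottom of the ranking follow by changing signs.

### 2.1 The KWW and MRSW approaches

KWW compare simultaneous intervals for the means, and MRSW use simultaneous intervals for their differences. Suppose $D_i\equiv D$. Then KWW and the single-step simultaneous version of MRSW both allow entity $i$ in position $r$ when
$$|Y_i-Y_{[r]}|<c_m,\qquad c_m=(2+o(1))\sqrt{2DL}. \tag{2}$$
Their guarantees hold for all positions at once.

### 2.2 Selection of the best, and deconvolution

For position 1 alone, Gupta (1965) retains entity $i$ when $Y_i\ge Y_{[1]}-c_m'$, where $c'_m=(1+o(1))\sqrt{2DL}$. Later procedures adapt to the number of serious competitors; see Futschik and Pflug (1995), Zhang, Lee and Lei (2024), and Kim and Ramdas (2025). Kim and Ramdas obtain the locally minimax order of the gap at which an inferior entity can be excluded. In our setting the relevant gaps have order $\sqrt L$, and a constant factor in the gap changes the list size by a power of $m$. Order-optimal results therefore do not determine the exponent.

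Our construction belongs to the tradition of one-sided inference (Donoho, 1988). Cai, Jin and Low (2007) and Brennan, Vinayak and Jamieson (2020) give conservative estimates of the proportion of means that are nonzero or exceed a threshold. Goldenshluger and Tsybakov (2004) estimate a fixed endpoint of a distribution observed with noise. Here the linking distribution has no endpoint, and the question is how far into its tail the data can certify. We are not aware of an earlier determination of this distance, or of the optimal list size.

Several tools are borrowed. Wu and Verdú (2010) used Gauss quadrature to approximate a Gaussian mixture by a finite one; see also Ma, Wu and Yang (2024). Rescaled and reweighted Gauss–Hermite rules appear in Karvonen and Särkkä (2019) and in Karvonen, Oates and Girolami (2021). Lemma S.1 is an estimate of this type, which we prove for completeness and use only as a tool. Our test polynomials come from the Chebyshev–Markov theory of moments. Testing with a product of nonnegative factors is the standard betting argument (Shafer, 2021).

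## 3 The proposed framework

### 3.1 Honest and Bayesian lists

Fix $\alpha\in(0,1)$. A possibly randomized set $S\subseteq\{1,\dots,m\}$ is an *honest list* for position $r$ if
$$P_{\boldsymbol\theta}(I_r\in S)\ge1-\alpha\quad\text{for every }\boldsymbol\theta\text{ with distinct coordinates.}$$
Every $(1-\alpha)$ joint confidence set for the ranking yields such a list, by collecting the entities that it allows in position $r$.

A *Bayesian list* is a smallest set of entities whose posterior probabilities of holding position $r$ add to at least $1-\alpha$. We consider the two priors of CDHM:

- The unstructured Bayes (UB) prior is flat on $\mathbb R^m$.
- The hierarchical Bayes (HB) prior takes $\theta_i\mid\boldsymbol\beta,A$ to be independent $N(\mathbf x_i^T\boldsymbol\beta,A)$, with $\pi(\boldsymbol\beta,A)\propto(\bar D+A)^{-1/2}$, where $\bar D$ is the average of the $D_i$.

The corresponding lists are $S_{UB}$ and $S_{HB}$.

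### 3.2 Hermite test functions

Let $\phi_v$ be the $N(0,v)$ density, let $\phi=\phi_1$, and let $Z$ be standard normal. Let $p_k$ be the orthonormal Hermite polynomials for $\phi$, let $\xi_k$ be the largest zero of $p_k$, and put $P_k(x)=p_k(x)/(x-\xi_k)$. Given a trial model variance $a$ and a trial sampling variance $d$, define $s,\sigma>0$ by
$$\cosh s=1+d/a,\qquad \sigma^2=a\tanh s. \tag{3}$$

For $m\ge3$ let $\ell=\lceil L\rceil$, $u_1=\ell^{-1/4}$ and $u_2=\ell^{1/3}$. Let $\Omega$ consist of all $\omega=(a,d,c,k,j)$ with
$$a,d\in\ell^{-2}\mathbb Z\cap(0,\ell],\quad c\in\ell^{-2}\mathbb Z\cap[-\ell,\ell],\quad k\in\{1,\dots,\ell^2\},\quad j\in\{1,\dots,\ell\}.$$
Thus $|\Omega|\le3\ell^{12}$. Writing $x=(\theta-c)/\sigma$, define
$$h_\omega(\theta)=(x-\xi_k+u_1)(\xi_k+u_2-x)\,P_k(x)^2\,\frac{\phi_{\sigma^2}(\theta-c)}{\phi_a(\theta-c)}. \tag{4}$$
This function is nonpositive for $\theta\le t_\omega:=c+\sigma(\xi_k-u_1)$. Evidence that $\sum_i h_\omega(\theta_i)$ is positive is therefore evidence that some mean exceeds $t_\omega$. Let $H_\omega=\max_\theta h_\omega(\theta)$.

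With $\mathrm i$ the imaginary unit, put
$$G_\omega(y)=E\,h_\omega(y+\mathrm i\sqrt d\,Z),\qquad G_{\omega,i}(y)=E\,G_\omega(y+\sqrt{d-D_i}\,Z)\quad\text{for }D_i\le d.$$
Lemma S.2 shows that $G_\omega$ is real and bounded, and that $G_{\omega,i}(Y_i)$ is unbiased for $h_\omega(\theta_i)$.

### 3.3 A lower confidence bound and the proposed list

Call $\omega$ *admissible* if $\sup|G_\omega|\le e^j/2$. For admissible $\omega$ let
$$\Lambda_\omega=\sum_{i:\,D_i\le d}\log\{1+e^{-j}G_{\omega,i}(Y_i)\}.$$
Let $\hat t_r$ be the largest $t_\omega$ among the admissible $\omega$ with
$$\Lambda_\omega>(r-1)e^{-j}H_\omega+\log(2|\Omega|/\alpha), \tag{5}$$
and set $\hat t_r=-\infty$ if there is none. With $z_q$ the standard normal $q$-quantile, the proposed list is
$$\hat S_r=\{i:\ Y_i+z_{1-\alpha/2}\sqrt{D_i}\ge\hat t_r\}.$$
It uses neither the covariates nor the hyperparameters.

**Proposition 3.1.** *Under (1), for every $m\ge3$, every $r$ and every $\boldsymbol\theta$, we have $P_{\boldsymbol\theta}(\hat t_r<\theta_{[r]})\ge1-\alpha/2$. The list $\hat S_r$ is honest.*

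## 4 Theoretical results under the Fay–Herriot model

Coverage is required at every $\boldsymbol\theta$, while size is evaluated under the Fay–Herriot model. We write $\mathbb P$ for probability under this model. Limits are taken as $m\to\infty$, and the $\mu_i$ and $D_i$ below may depend on $m$.

**Assumption-A.**

- The $\theta_i$ are independent $N(\mu_i,A)$, with $A>0$ fixed and $\mu_i=\mathbf x_i^T\boldsymbol\beta$ uniformly bounded.
- The $D_i$ lie in a fixed interval $[D_-,D_+]\subset(0,\infty)$. For each $\eta>0$, the proportion of the $D_i$ within $\eta$ of $D_-$ is bounded away from zero for large $m$, and likewise for $D_+$.
- The position $r=r_m$ satisfies $\log r/\log m\to\tau\in[0,1)$.

**Assumption-B.** $D_i\equiv D$, and the design matrix $\mathbf X$ has a fixed number $p$ of columns and full column rank. We then write $B=D/(A+D)$.

The constant that governs the problem is
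$$\kappa(d)=\frac{\tanh s}{s}\in(0,1),\qquad\text{where }\cosh s=1+d/A.$$

### 4.1 The shortest honest list

**Theorem 4.1.** *Under Assumption-A, put*
$$\gamma=1-\frac{A}{A+D_+}\min\{1-\tau,\ \kappa(D_-)\}.$$
*For every $\epsilon>0$:*

*(a) every sequence of honest lists $S$ for position $r$ satisfies $\liminf\mathbb P(|S|\ge m^{\gamma-\epsilon})\ge1-\alpha$;*

*(b) $\mathbb P(|\hat S_r|\le m^{\gamma+\epsilon})\to1$.*

Part (a) applies even to procedures that are given $A$ and $\boldsymbol\beta$. Its probability $1-\alpha$ cannot be raised, because a randomized honest list can be empty with probability close to $\alpha$. The two ends of the variance range play different roles. The most precise areas determine how large $\theta_{[r]}$ can be certified to be. The least precise areas supply most of the candidates.

Part (a) also applies to every joint confidence set for the ranking. For a preassigned $r$, a joint set can attain the exponent as well. Start with any joint set of level $1-\alpha/2$, and delete the rankings whose entry in position $r$ is outside $\hat S_r$, also computed at level $1-\alpha/2$.

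### 4.2 Comparison with existing lists

**Theorem 4.2.** *Under Assumptions A and B,*
$$|S_{HB}|=m^{1-(1-B)(1-\tau)+o_P(1)},\qquad |S_{UB}|=m^{1-(1-\tau)/(1+B)+o_P(1)},$$
*and $\mathbb P(I_r\in S_{UB})\to0$. These conclusions also hold if the posterior is first restricted to a credible set for $\boldsymbol\theta$ of any fixed positive level.*

The last sentence covers the Cartesian and elliptical constructions of CDHM, when posterior probabilities are computed exactly.

**Proposition 4.1.** *Under Assumptions A and B, the lists (2) have size $m^{1-(\sqrt{1-\tau}-2\sqrt B)_+^2+o_P(1)}$. Gupta's list for position 1 has size $m^{2\sqrt B-B+o_P(1)}$.*

**Table 1.** Exponent of $m$ in the list size for position 1, under Assumptions A and B.

| List | Exponent | $B=0.1$ | $B=0.25$ | $B=0.5$ | $B=0.75$ |
|---|---|---|---|---|---|
| UB (coverage tends to 0) | $B/(1+B)$ | 0.091 | 0.200 | 0.333 | 0.429 |
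| HB | $B$ | 0.100 | 0.250 | 0.500 | 0.750 |
| **Optimal honest** | $1-(1-B)\kappa(D)$ | **0.160** | **0.376** | **0.671** | **0.883** |
| Gupta | $2\sqrt B-B$ | 0.532 | 0.750 | 0.914 | 0.982 |
| KWW, MRSW | $1-(1-2\sqrt B)_+^2$ | 0.865 | 1 | 1 | 1 |

With equal variances, these results have three consequences.

1. The optimal honest exponent exceeds the HB exponent by $(1-B)\{1-\kappa(D)-\tau\}_+$. For $\tau<1-\kappa(D)$, the advantage of the hierarchical model is a power of $m$ that no honest method can remove. For larger $\tau$ the exponents agree.
2. The honest exponent is constant for $\tau\le1-\kappa(D)$. On this scale, the list for the winner can be no shorter than the list for position $m^{1-\kappa(D)}$.
3. The proposed list improves on Gupta's by a power of $m$ for every $B\in(0,1)$. Indeed $\kappa(D)>1/\cosh s=1-B$, so $(1-B)\kappa(D)>(1-\sqrt B)^2$.

### 4.3 The largest mean

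CDHM note that their framework also estimates the means of the extreme areas. The next theorem shows how much of such an estimate can be certified without the linking model. Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 4.3.** *Suppose Assumption-A holds with $\mu_i\equiv\mu$, $D_i\equiv D$ and $r$ fixed. Define $s$ and $\sigma$ by (3) with $(a,d)=(A,D)$, and put*
$$T_m=\mu+\sqrt{2\kappa(D)AL}-\zeta\sigma\,(2s/L)^{1/6}.$$
*For every $\epsilon>0$:*

*(a) if $P_{\boldsymbol\theta}(\hat t\le\theta_{[r]})\ge1-\alpha$ for all $\boldsymbol\theta\in\mathbb R^m$, then $\liminf\mathbb P(\hat t\le T_m+\epsilon L^{-1/6})\ge1-\alpha$;*

*(b) $\mathbb P(\hat t_r\ge T_m-\epsilon L^{-1/6})\to1$.*

The largest mean exceeds $\mu$ by $(1+o_P(1))\sqrt{2AL}$. The fraction of this excess that can be certified is thus $\sqrt{\kappa(D)}$.

## 5 Summary and conclusions

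We have found the optimal exponent for the size of an honest list of candidates for an extreme rank under the Fay–Herriot model. With equal sampling variances, it separates the Bayesian gain reported by CDHM into two parts. One part can be recovered with full frequentist coverage, by borrowing strength through deconvolution. The other part concerns the top $m^{1-\kappa}$ positions. It depends on extrapolating the normal linking distribution beyond the range that the data can verify.

The size results are asymptotic and concern one position at a time. The proposed list is valid in finite samples, but it was designed to attain the exponent, and we make no claim about its efficiency when $m$ is as small as 51. The Bayesian exponents are proved only for equal sampling variances.

---

# Supplementary Materials

## S.1 Facts about Hermite polynomials

We write $C$ for a finite constant that may change from line to line and does not depend on $m$ or $k$. The norm of $L^2(\phi)$ is $\|\cdot\|$. Recall that $xp_n=\sqrt{n+1}\,p_{n+1}+\sqrt n\,p_{n-1}$ and $p_n'=\sqrt n\,p_{n-1}$. Facts (H1), (H3) and (H4) are classical; see Szegő (1975).

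**(H1)** Mehler's formula: for $0<w<1$ and complex $x,x'$,
$$M_w(x,x'):=\sum_{n\ge0}w^np_n(x)p_n(x')=\frac1{\sqrt{1-w^2}}\exp\Big\{\frac{2wxx'-w^2(x^2+x'^2)}{2(1-w^2)}\Big\}.$$

**(H2)** For real $x$, $p_n(x)^2\le e^{x^2/2}$ (Indritz, 1961).

**(H3)** The zeros of $p_k$ lie in $[-2\sqrt k,2\sqrt k]$, and $\xi_k=2\sqrt k-(\zeta+o(1))k^{-1/6}$ (Szegő, §6.32).

**(H4)** The Gauss rule $Q_k$ is a probability measure on the zeros of $p_k$. It agrees with $\phi$ on polynomials of degree at most $2k-1$. By Markov's remainder formula, $\int x^{2n}dQ_k\le\int x^{2n}\phi$ for every $n$.

We need two further facts.

**(H5)** *The function $q_k=P_k^2\phi$ is a probability density with mean $\xi_k$, and $q_k\le k$.*

The Christoffel–Darboux formula gives $\sum_{n<k}p_n(\xi_k)p_n=\sqrt k\,p_{k-1}(\xi_k)P_k$. The squared norm of the left side equals its value at $\xi_k$, which is $k\,p_{k-1}(\xi_k)^2$. Hence $\|P_k\|=1$. Next, $\int(x-\xi_k)q_k=\int p_kP_k\phi=0$. Finally $P_k^2\le\sum_{n<k}p_n^2$ by Cauchy–Schwarz, and (H2) gives the bound.

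**(H6)** *For $\lambda\ge0$, $\int e^{\lambda x}p_k^2\phi\le\exp(\lambda^2/2+2\lambda\sqrt k)$.*

The integral equals $e^{\lambda^2/2}\|p_k(\cdot+\lambda)\|^2$. By Taylor's formula,
$$\|p_k(\cdot+\lambda)\|^2=\sum_{n\le k}\frac{k!\,\lambda^{2n}}{(k-n)!\,n!^2}\le e^{2\lambda\sqrt k}.$$

## S.2 Auxiliary results

In the first two lemmas, $s$ and $\sigma$ are given by (3).

**Lemma S.1** (A bounded linking distribution). *Fix $a,d>0$. For all large $k$ there is a probability measure $\Pi_k$ on $[-2\sigma\sqrt k,\sigma\xi_k]$ with*
$$\chi^2(\Pi_k*\phi_d\,\|\,\phi_{a+d})\le Ck^2e^{-2sk}.$$

**Proof:** Put $f=\phi_{a+d}$ and
$$F_x(y)=\frac{\phi_a(\sigma x)}{\phi_{\sigma^2}(\sigma x)}\,\phi_d(y-\sigma x).$$
Then $f=\int F_x\,\phi(x)\,dx$. Define $\tilde f=\int F_x\,dQ_k(x)$.

Since $d(2a+d)=a^2\sinh^2s$, a Gaussian integration gives
$$\int\frac{\phi_d(y-\theta)\phi_d(y-\theta')}{f(y)}\,dy\ \propto\ \exp\Big\{\frac{2\theta\theta'\cosh s-\theta^2-\theta'^2}{2a\sinh^2s}\Big\}.$$
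Also $\phi_a(\sigma x)/\phi_{\sigma^2}(\sigma x)\propto\exp\{(1-\tanh s)x^2/2\}$. Therefore
$$K(x,x'):=\int\frac{F_xF_{x'}}{f}\ \propto\ \exp\Big\{\frac{xx'}{\sinh s}-\frac{\coth s-1}{2}(x^2+x'^2)\Big\}\ \propto\ M_w(x,x')^2,\qquad w=e^{-s}.$$
Against $\phi\otimes\phi$, the kernel $K$ integrates to $1$ and $M_w^2$ integrates to $(1-w^2)^{-1}$. Thus $K=(1-w^2)M_w^2$.

Let $\nu$ be the signed measure $Q_k-\phi$. By (H4), $\int e^{bx^2/2}dQ_k\le(1-b)^{-1/2}$ for $0<b<1$. Taking $b=1-1/(4k)$ and using (H3) gives $\int e^{x^2/2}dQ_k\le2\sqrt{ek}$. By (H2), it follows that $\int|p_np_{n'}|\,d|\nu|\le5\sqrt k$ for all $n,n'$. We may therefore integrate term by term:
$$\Delta^2:=\int\frac{(\tilde f-f)^2}{f}=(1-w^2)\sum_{n,n'}w^{n+n'}\Big(\int p_np_{n'}\,d\nu\Big)^2.$$
The terms with $n+n'<2k$ vanish by (H4). Hence $\Delta^2\le25k\sum_{N\ge2k}(N+1)w^N\le Ck^2e^{-2sk}$.

Finally, $z=\int\tilde f$ satisfies $|z-1|\le\Delta$. The density $\tilde f/z$ has the form $\Pi_k*\phi_d$, with $\Pi_k$ supported on $\sigma$ times the zeros of $p_k$. Its $\chi^2$ divergence from $f$ is $\{\Delta^2-(z-1)^2\}/z^2$. ∎

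**Lemma S.2** (Unbiased estimation). *Let $R_1,R_2$ be real polynomials of degree at most $k$, where $k\ge1$. Put*
$$h(\theta)=R_1(\theta/\sigma)R_2(\theta/\sigma)\,\frac{\phi_{\sigma^2}(\theta)}{\phi_a(\theta)},\qquad G(y)=E\,h(y+\mathrm i\sqrt d\,Z).$$
*Then $G$ is real, $E\,G(\theta+\sqrt d\,Z)=h(\theta)$ for all real $\theta$, and*
$$|G(y)|\le C\sqrt k\,\|R_1\|\|R_2\|\exp\Big(sk+\min\Big\{sk,\frac{y^2}{4(a+d)}\Big\}\Big).$$
*The constant is uniform for $(a,d)$ in compact subsets of $(0,\infty)^2$.*

**Proof:** Normalize so that $\|R_1\|=\|R_2\|=1$. By Cauchy–Schwarz, $|R_1(z)R_2(z)|\le w^{-k}M_w(z,\bar z)$ for complex $z$. Taking $w=e^{-2\lambda}$ with $\lambda\ge s/2$ in (H1) gives, for real $u,v$,
$$|h(u+\mathrm iv)|\le Ce^{2\lambda k}\exp\Big\{\frac{\tanh s-\tanh\lambda}{2\sigma^2}\,u^2+\frac{\coth\lambda-\tanh s}{2\sigma^2}\,v^2\Big\}. \tag{S.1}$$

First take $\lambda=s$. The coefficient of $u^2$ is zero, and that of $v^2$ is $a/\{2d(2a+d)\}\le1/(4d)$. So $G$ is well defined and $|G|\le Ce^{2sk}$. It is real because $h(\bar z)=\overline{h(z)}$. For independent standard normals $Z,Z'$, the law of $Z'+\mathrm iZ$ is rotation invariant. The mean value property of the entire function $h$ then gives $E\,h(\theta+\sqrt d\,(Z'+\mathrm iZ))=h(\theta)$, which is the unbiasedness claim.

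The same bound justifies shifting the contour. For every real $u$,
$$G(y)=\frac1{\sqrt{2\pi d}}\int h(u+\mathrm iv)\exp\Big\{\frac{(u+\mathrm iv-y)^2}{2d}\Big\}\,dv.$$
At $\lambda=s/2$, the two coefficients in (S.1) equal $1/\{2(2a+d)\}$ and $1/(2d)$. At $\lambda=s/2+1/k$, the first is smaller, and the second is smaller by at least $1/(Ck)$. Using this value of $\lambda$ and integrating over $v$, we obtain
$$|G(y)|\le C\sqrt k\,e^{sk}\exp\Big\{\frac{u^2}{2(2a+d)}+\frac{(u-y)^2}{2d}\Big\}.$$
The minimum over $u$ of the expression in braces is $y^2/\{4(a+d)\}$. ∎

After a shift by $c$, the lemma applies to $h_\omega$ with $R_1=p_k+u_1P_k$ and $R_2=u_2P_k-p_k$. By (H5), $\|R_1\|\|R_2\|\le C\ell^{1/3}$.

The next lemma says that an honest list must be about as long as the number of observations expected near $\theta_{[r]}$.

**Lemma S.3** (A lower bound at a fixed parameter). *Let $D_i\in[D_-,D_+]$ and $\max_i|\theta_i|\le K_0\sqrt L$, with ties allowed. Put*
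$$v=\theta_{[r]},\quad J=\{i:\theta_i\le v\},\quad U=[v-L^{1/4},v+L^{1/4}],\quad N=\sum_{i\in J}P_{\boldsymbol\theta}(Y_i\in U).$$
*There are $\epsilon_m\to0$ and $b_m=\exp\{O(L^{3/4})\}$, depending only on $K_0$ and $D_\pm$, such that every honest list satisfies*
$$P_{\boldsymbol\theta}(|S|>n)\ge1-\alpha-\epsilon_m-b_mn/N-\sqrt{b_m/N}\qquad\text{for all }n>0.$$

**Proof:** For $i\in J$, let $\boldsymbol\theta^i$ be $\boldsymbol\theta$ with its $i$-th coordinate replaced by $v$. At most $r-1$ other coordinates exceed $v$, and at least $r-1$ others are at least $v$. So $\boldsymbol\theta^i$ is a limit of vectors with distinct coordinates in which $i$ holds position $r$. By continuity in total variation, $P_{\boldsymbol\theta^i}(i\in S)\ge1-\alpha$. Hence
$$P_{\boldsymbol\theta^i}(i\in S,\ Y_i\in U)\ge1-\alpha-\epsilon_m,\qquad \epsilon_m=P(|Z|>L^{1/4}/\sqrt{D_+}).$$

Let $\pi_i=P_{\boldsymbol\theta}(Y_i\in U)$, and define
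$$X_i=\pi_i\,\frac{\phi_{D_i}(Y_i-v)}{\phi_{D_i}(Y_i-\theta_i)}\,1\{Y_i\in U\},\qquad X=\frac1N\sum_{i\in J}X_i.$$
On $U$, the function $y\mapsto\log\phi_{D_i}(y-\theta_i)$ varies by $O(L^{3/4})$. Thus $0\le X_i\le b_m$ for a suitable $b_m$. Under $P_{\boldsymbol\theta}$ the $X_i$ are independent and $EX_i\le\pi_i$. It follows that $EX\le1$ and $\operatorname{Var}X\le b_m/N$.

Average the coverage inequalities with weights $\pi_i/N$ and change measure:
$$1-\alpha-\epsilon_m\le\frac1N E_{\boldsymbol\theta}\sum_{i\in S\cap J}X_i\le\frac{b_mn}N+E_{\boldsymbol\theta}[X\,1\{|S|>n\}].$$
The last term is at most $P_{\boldsymbol\theta}(|S|>n)+\sqrt{b_m/N}$. ∎

**Lemma S.4** (Power of the tests). *Suppose Assumption-A holds, and fix $d_0>0$ such that the proportion of $D_i\le d_0$ is bounded away from zero. Let $a$ and $d$ be the smallest grid values that are at least $A$ and $d_0$, respectively. Let $c$ be the largest grid value not exceeding $\min_i\mu_i$, and put $\delta=\max_i\mu_i-c$. Let $k\to\infty$ with $k=O(\ell)$, and put*
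$$\Gamma=\ell^3\exp\big\{2sk+2\delta\sqrt{sk/(a+d)}\big\}.$$
*For large $m$,*
$$H_\omega\le\min\big[\Gamma,\ \ell^2\exp\{\sigma^2(\xi_k+u_2)^2/(2a)\}\big]. \tag{S.2}$$
*If also $\Gamma\le m/\ell$ and $(r-1)H_\omega=o(m)$, then $\mathbb P\{\hat t_r\ge c+\sigma(\xi_k-u_1)\}\to1$.*

**Proof:** Write $\xi=\xi_k$, $q=q_k$ and $W(x)=(x-\xi+u_1)(\xi+u_2-x)$. Only indices with $D_i\le d$ are considered below.

*Step 1: the mean.* Put $\delta_i=\mu_i-c\in[0,\delta]$, $\lambda=\delta_i\sigma/A$ and $\eta=1/A-1/a$. Then $0\le\lambda\le C$ and $0\le\eta\le C\ell^{-2}$. By unbiasedness and (4),
$$\mathbb E\,G_{\omega,i}(Y_i)=\sqrt{a/A}\;e^{-\delta_i^2/(2A)}\,e^{\lambda\xi}\int Wq\,e^{\lambda(x-\xi)}e^{-\eta\sigma^2x^2/2}\,dx. \tag{S.3}$$

We have $Wq=u_1u_2q+(u_2-u_1)(x-\xi)q-p_k^2\phi$. For all real $y$, $e^{\lambda y}\ge1+\lambda y$ and $ye^{\lambda y}\ge y$. Together with (H5), (H6) and (H3), these give
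$$\int Wq\,e^{\lambda(x-\xi)}\,dx\ \ge\ u_1u_2-e^{\lambda^2/2+\lambda(2\sqrt k-\xi)}\ \ge\ \ell^{1/12}-C.$$

It remains to restore the factor $e^{-\eta\sigma^2x^2/2}$. Since $|W|q\le2u_2^2q+2p_k^2\phi$, this changes the integral by at most
$$C\ell^{-2}\int x^2(u_2^2q+p_k^2\phi)\,e^{\lambda(x-\xi)}\,dx.$$
The recurrence gives $\int x^4p_k^2\phi\le Ck^2$. By Cauchy–Schwarz, (H6) and (H3), we get $\int x^2p_k^2\phi\,e^{\lambda(x-\xi)}\le Ck$. The same bound holds with $q$ in place of $p_k^2\phi$, because $q\le p_k^2\phi$ where $|x-\xi|\ge1$, and $x^2\le Ck$ elsewhere. The change is therefore $O(\ell^{-2}u_2^2k)=o(1)$.

The factor in front of the integral in (S.3) is bounded below. So $\mathbb E\,G_{\omega,i}(Y_i)\ge1$ for large $m$, uniformly in $i$.

*Step 2: the second moment.* Put $V=a+d$ and $z_0=2\sqrt{Vsk}$. Lemma S.2 gives
$$|G_\omega(c+z)|\le C\ell^{5/6}\exp\big(sk+\min\{z_0^2,z^2\}/(4V)\big).$$
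In particular $H_\omega\le\sup|G_\omega|\le\Gamma$ for large $m$. The other bound in (S.2) follows from $q\le k$, since $W$ is positive only on $(\xi-u_1,\xi+u_2)$ and is at most $(u_1+u_2)^2$.

By Jensen's inequality, $\mathbb E\,G_{\omega,i}(Y_i)^2\le E\,G_\omega(Y')^2$ with $Y'\sim N(\mu_i,A+d)$. The density of $Y'$ at $c+z$ is at most $C\exp\{-z^2/(2V)+\delta|z|/V\}$. Hence, for large $m$,
$$\mathbb E\,G_{\omega,i}(Y_i)^2\le C\ell^{5/3}e^{2sk}\int\exp\Big\{\frac{\delta|z|}V-\frac{(z^2-z_0^2)_+}{2V}\Big\}dz\le C\ell^{13/6}e^{2sk+\delta z_0/V}\le\Gamma.$$

*Step 3: the test rejects.* Choose $j=\lceil\log(4\Gamma)\rceil$. For large $m$ we have $j\le\ell$, and $\omega$ is admissible. The variables $g_i=e^{-j}G_{\omega,i}(Y_i)$ are independent and satisfy $|g_i|\le1/4$, so $\log(1+g_i)\ge g_i-g_i^2$. Steps 1 and 2 give
$$\mathbb E(g_i-g_i^2)\ge\tfrac34e^{-j},\qquad\operatorname{Var}(g_i-g_i^2)\le2\,\mathbb Eg_i^2\le\tfrac12e^{-j}.$$
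Let $n\ge m/C$ be the number of terms. Then $ne^{-j}\ge\ell/C$, and Chebyshev's inequality gives $\Lambda_\omega\ge ne^{-j}/2$ with probability tending to one. The right side of (5) is $o(me^{-j})+O(\log\ell)$, so (5) holds with probability tending to one. ∎

## S.3 Proofs of theorems

**Proof of Proposition 3.1:** For admissible $\omega$, independence and unbiasedness give
$$E_{\boldsymbol\theta}\,e^{\Lambda_\omega}=\prod_{i:\,D_i\le d}\{1+e^{-j}h_\omega(\theta_i)\}\le\exp\big(e^{-j}H_\omega\,\#\{i:\theta_i>t_\omega\}\big).$$
If $t_\omega\ge\theta_{[r]}$, the count is at most $r-1$. By Markov's inequality, (5) then has probability at most $\alpha/(2|\Omega|)$. A union bound proves the first claim. The second follows because $Y_{I_r}+z_{1-\alpha/2}\sqrt{D_{I_r}}<\theta_{[r]}$ has probability $\alpha/2$. ∎

**Proof of Theorem 4.1:** Put $\kappa=\kappa(D_-)$ and $T=\sqrt{2A\min\{1-\tau,\kappa\}L}$. Then $T^2/\{2(A+D_+)\}=(1-\gamma)L$. Since $\gamma>\tau$, we may assume that $\gamma-\epsilon>\tau$.

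*(a)* We first construct a prior for $\boldsymbol\theta$ whose joint law $\mathbb Q$ with the data has two properties:

1. The laws of $\mathbf Y$ under $\mathbb Q$ and $\mathbb P$ are at total variation distance $o(1)$.
2. Under $\mathbb Q$, $|\theta_{[r]}|\le(1+o_P(1))T$, and $\max_i|\theta_i|\le K_0\sqrt L$ with probability tending to one, for some constant $K_0$.

If $1-\tau\le\kappa$, take $\mathbb Q=\mathbb P$. Markov's and Chebyshev's inequalities, applied to the number of means above a level, give $\theta_{[r]}=(1+o_P(1))\sqrt{2A(1-\tau)L}$. The bound on the maximum follows from a union bound.

If $1-\tau>\kappa$, apply Lemma S.1 with $(a,d)=(A,D_-)$ and
$$k=\lceil(L+3\log L)/(2s)\rceil. \tag{S.4}$$
Let the $\theta_i-\mu_i$ be independent with law $\Pi_k$. Kullback–Leibler divergence is at most $\chi^2$ divergence, and it does not increase when further noise is added. The divergence between the two laws of $\mathbf Y$ is thus at most $Cmk^2e^{-2sk}=O(1/L)$. Pinsker's inequality gives property 1. Property 2 holds because $2\sigma\sqrt k=(1+o(1))\sqrt{2A\kappa L}$.

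Now fix a small $\eta>0$, and consider the intervals $[n,n+1]$ with $n$ an integer and $|n|\le(1+\eta)T+1$. A positive proportion of the $D_i$ are at least $D_+-\eta$. If $\eta$ is small enough, each interval therefore has expected count at least $m^{\gamma-\epsilon/3}$ under $\mathbb P$, for large $m$. By Chebyshev's inequality and a union bound over the $O(\sqrt L)$ intervals, with probability tending to one each contains at least $m^{\gamma-\epsilon/3}/2$ observations. By property 1, this also holds under $\mathbb Q$.

By property 2, the window $U$ of Lemma S.3 contains one of these intervals with $\mathbb Q$-probability tending to one. Fewer than $r$ indices lie outside $J$. So, with $\mathbb Q$-probability tending to one,
$$\#\{i\in J:Y_i\in U\}\ge m^{\gamma-\epsilon/2}.$$
Given $\boldsymbol\theta$, this count has mean $N$, so it exceeds $LN$ with probability at most $1/L$. Hence $N\ge m^{\gamma-\epsilon/2}/L$ with $\mathbb Q$-probability tending to one.

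Apply Lemma S.3 with $n=m^{\gamma-\epsilon}$ and average over $\boldsymbol\theta$. This gives $\mathbb Q(|S|>m^{\gamma-\epsilon})\ge1-\alpha-o(1)$. Property 1 transfers the bound to $\mathbb P$.

*(b)* Fix a small $\eta>0$. Apply Lemma S.4 with
$$d_0=D_-+\eta,\qquad \rho=(1-\eta)\min\{1-\tau,\kappa(d_0)\},\qquad k=\lfloor\rho AL/(2\sigma^2)\rfloor.$$
Then $2sk=(1+o(1))\rho L/\kappa(d_0)$, so $\Gamma\le m^{1-\eta+o(1)}$. By (S.2), $rH_\omega\le m^{\tau+\rho+o(1)}=o(m)$. Hence $\hat t_r\ge(1-o(1))\sqrt{2A\rho L}$ with probability tending to one.

On this event, $\hat S_r$ contains only entities with $Y_i\ge(1-o(1))\sqrt{2A\rho L}$. Their expected number is at most $m^{1-\rho A/(A+D_+)+o(1)}$. This exponent tends to $\gamma$ as $\eta\downarrow0$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 4.2:** Put $V=A+D$, and let $n_j$ be the number of $Y_i$ in $[j,j+1]$. Markov's and Chebyshev's inequalities and a union bound show that the following hold with probability tending to one:
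$$\begin{aligned}&\max_i|Y_i|\le2\sqrt{2VL},\qquad n_j\le m\,e^{L^{3/4}-j^2/(2V)}\ \text{ for all }j,\\ &n_j\ge m\,e^{-L^{3/4}-j^2/(2V)}\ \text{ for }|j|\le(1-L^{-1/4})\sqrt{2VL}.\end{aligned}\tag{S.5}$$
Fix data satisfying (S.5).

*Step 1: product posteriors.* Let the $\theta_i^*$ be independent $N(b_mY_i+e_i,v_m)$, where $b_m\to b>0$, $v_m\to v>0$ and $\max_i|e_i|=o(\sqrt L)$. Denote their densities by $f_i$. Put
$$V_*=b^2V+v,\quad x=\sqrt{2V_*(1-\tau)L},\quad y_0=bVx/V_*,\quad\gamma_*=1-(1-\tau)b^2V/V_*.$$
Note that $y_0^2=2V(1-\gamma_*)L$ and $\gamma_*>0$.

We claim that, for every $\epsilon>0$, some set of at most $m^{\gamma_*+\epsilon}$ entities contains $I_r(\boldsymbol\theta^*)$ with probability tending to one. We also claim that this probability tends to zero uniformly over sets of at most $m^{\gamma_*-\epsilon}$ entities.

For $t=O(\sqrt L)$ we have $f_i(t)=m^{o(1)}\exp\{-(t-bY_i)^2/(2v)\}$, uniformly in $i$. Moreover,
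$$\frac{y^2}{2V}+\frac{(t-by)^2}{2v}=\frac{t^2}{2V_*}+\frac{V_*}{2Vv}\Big(y-\frac{bVt}{V_*}\Big)^2. \tag{S.6}$$
With (S.5), this gives $\sum_if_i(t)\le m^{1+o(1)}e^{-t^2/(2V_*)}$.

For small $\delta>0$, let $U=[(1-\delta)x,(1+\delta)x]$. When $t\in U$, the observations within distance one of $bVt/V_*$ give a matching lower bound, even after any one term is removed. Consequently the expected number of $\theta_i^*$ above $(1+\delta)x$ is $o(r)$, while the expected number above $(1-\delta)x$ exceeds $r$ by a power of $m$. (Values beyond a large multiple of $\sqrt L$ contribute $o(1/m)$.) Thus $\theta^*_{[r]}\in U$ with probability tending to one.

Let $\psi_i(t)$ be the probability that exactly $r-1$ of the $\theta_j^*$, $j\ne i$, exceed $t$. For $j\ne i$, the integral $\int f_j\psi_i$ is at most the probability that $j$ holds position $r-1$ or $r$ once entity $i$ is deleted. Summing over $j$ gives $\int\psi_i\sum_{j\ne i}f_j\le2$. Therefore
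$$P(I_r=i,\ \theta^*_{[r]}\in U)=\int_Uf_i\psi_i\le\frac{2\sup_Uf_i}{\inf_U\sum_{j\ne i}f_j}\le m^{-\tau+C\delta+o(1)}e^{-(x-bY_i)^2/(2v)}.$$

Fix a small $\eta>0$. By (S.5) and (S.6), these bounds sum to at most $m^{C\delta-\eta^2/C+o(1)}$ over the entities with $|Y_i-y_0|>\eta\sqrt L$. This tends to zero if $\delta$ is small enough. There are at most $m^{\gamma_*+C\eta+o(1)}$ other entities. For each of them the bound is at most $m^{-\gamma_*+C\eta+C\delta+o(1)}$, because $(x-by_0)^2/(2v)=(\gamma_*-\tau)L$. Both claims follow.

The set in the first claim depends on the posterior only through $b$ and $v$. The estimates are uniform when the convergence of $b_m$, $v_m$ and $\max_i|e_i|/\sqrt L$ is uniform. So the claims also hold for mixtures of such product laws. They survive conditioning on an event of probability bounded below, since this multiplies probabilities by at most a constant.

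*Step 2: the two priors.* For UB, $b=1$ and $v=D$, so $\gamma_*=1-(1-\tau)/(1+B)$.

For HB, write $(\boldsymbol\beta^*,A^*)$ for a posterior draw and put $B^*=D/(A^*+D)$. Given this draw, the means are independent with laws
$$N\big((1-B^*)Y_i+B^*\mathbf x_i^T\boldsymbol\beta^*,\ (1-B^*)D\big).$$
Let $\hat{\boldsymbol\beta}$ be the least squares estimate and RSS its residual sum of squares, so that $\mathrm{RSS}/m\to V$ in probability. Under the posterior, $\mathrm{RSS}/(A^*+D)$ is $\chi^2_{m-p-1}$ conditioned to be less than $\mathrm{RSS}/D$. Hence $A^*\to A$ in probability.

Also $|\mathbf X(\boldsymbol\beta^*-\hat{\boldsymbol\beta})|^2/(A^*+D)$ and $|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)|^2/V$ are $\chi^2_p$ variables. Hence $\max_i|\mathbf x_i^T\boldsymbol\beta^*|=O_P(1)$. Apart from posterior mass tending to zero, Step 1 applies with $b=1-B$ and $v=(1-B)D$. This gives $V_*=A$ and $\gamma_*=1-(1-\tau)(1-B)$.

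*Step 3: coverage of the UB list.* The conditional law of $\boldsymbol\theta$ given $\mathbf Y$ under $\mathbb P$ is covered by Step 1, with the same exponent as HB. The UB exponent is strictly smaller, because $1/(1+B)>1-B$. The second claim of Step 1 therefore gives $\mathbb P(I_r\in S_{UB}\mid\mathbf Y)\to0$ in probability. ∎

**Proof of Proposition 4.1:** By (S.5), $Y_{[r]}=(1+o_P(1))\sqrt{2V(1-\tau)L}$. Again by (S.5), the exponent of the number of observations in either acceptance interval is determined by the point of that interval nearest to zero. For (2), this point is $\{(\sqrt{1-\tau}-2\sqrt B)_++o_P(1)\}\sqrt{2VL}$. For Gupta's rule it is $\{1-\sqrt B+o_P(1)\}\sqrt{2VL}$. A point $y\sqrt{2VL}$ with $0\le y<1$ gives the exponent $1-y^2$. ∎

**Proof of Theorem 4.3:** If $k=L/(2s)+O(\log L)$, then (H3) gives
$$\mu+\sigma\xi_k=T_m+o(L^{-1/6}). \tag{S.7}$$

*(a)* Use the prior $\mathbb Q$ built from (S.4). Under this prior every mean is at most $\mu+\sigma\xi_k$, so $\mathbb Q(\hat t\le\mu+\sigma\xi_k)\ge1-\alpha$. The total variation bound and (S.7) give the claim.

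*(b)* Apply Lemma S.4 with $d_0=D$ and $k=\lfloor(L-5\log\ell)/(2s)\rfloor$, where $s$ is now computed from the grid values. These values differ from $A$, $D$ and $\mu$ by at most $\ell^{-2}$. So $\delta\le\ell^{-2}$, and the rounding changes $\mu+\sigma\xi_k$ by $o(L^{-1/6})$.

We have $\Gamma\le(1+o(1))m\ell^{-2}$, and $(r-1)H_\omega\le r\Gamma=o(m)$ by (S.2). Since $u_1=o(L^{-1/6})$, the lemma and (S.7) complete the proof. ∎
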